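# On the Optimal Storage of Hierarchical Key Assignment Schemes in the Random Oracle Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical key assignment scheme lets each class derive the keys of the classes below it from its private information and a public string. The storage such schemes need is well understood in the unconditional setting. For schemes built from hash functions, the known lower bounds assume that the scheme has a prescribed form. In this paper we consider arbitrary perfectly correct schemes in the random oracle setting, where a coalition is limited only in the number of its queries. Suppose that each class derives its own key, and the key of each of its children, with at most $q$ queries, where $q\ge2$. We prove that, for every lattice with $n$ classes and $e$ edges in its Hasse diagram, $\lambda$ bits of security against key recovery require $(1-o(1))e\lambda$ bits of public and private storage, provided that $q^2\log(nq)=o(\lambda)$. The classical edge-based scheme attains $(e+1)\lambda$. For unrestricted $q$ and $\ell$-bit oracle answers, we prove a bound of $\Omega(e/(q^3\ell))$ bits, which needs only polynomial security. Finally, when $\lambda\ge(q+1)n^2\log((q+1)n^2)$, almost all two-level hierarchies require $\Omega(n^2\lambda/\log^2n)$ bits, which is optimal within a factor $O(\log n)$.

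## 1 Introduction

In many organizations the right to read a document depends on one's position in a hierarchy of *security classes*. Such hierarchies are often lattices [10]. For instance, a class may be a set of departments, with access to the data of every subset. When the data are stored on an untrusted server, the policy has to be enforced by encryption.

A *hierarchical key assignment scheme* does so by means of a Trusted Authority (TA). The TA chooses a key for each class, gives each class some private information, and publishes a string. A class must be able to derive the keys of the classes below it, and no coalition should obtain a key to which none of its members is entitled. The basic cost of a scheme is the amount of information that has to be stored.

The first scheme is due to Akl and Taylor [1]. It is based on modular exponentiation and, once the hierarchy is known, needs only a modulus and one residue per class. Schemes based on symmetric primitives are faster, but store more. Atallah et al. [5] publish one token for each edge of the Hasse diagram. Schemes based on chain or tree partitions [9], [12] avoid public information by giving several secrets to each class. One token per edge has been regarded as optimal because it is proportional to the size of the diagram [13]. However, the diagram is not secret and can be built into the algorithms, so this comparison gives no lower bound.

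Lower bounds are known in two situations. In the *unconditional setting*, De Santis et al. [11] bounded the private information by entropy arguments. Cafaro, Civino and Masucci [7] showed that in this setting the keys along a well ordered sequence of classes are independent, and deduced that key indistinguishability (KI) is equivalent to its strong variant (SKI). Such arguments do not apply directly to a hash function, which expands a short secret into many keys. In the *computational setting*, the bounds we know restrict the form of the scheme. They concern tree partitions [9], keys derived from other keys [8], hashed identities [21], or symbolic and combinatorial models of group key management [2], [3], [19]. They do not exclude a scheme which saves storage by combining hash values in some other way, for example through codes or algebraic identities.

In this paper we carry the information-theoretic approach over to the *random oracle setting*. The TA is arbitrary, and key derivation may process its input and the oracle answers in any way. We assume perfect correctness, and security against coalitions with unlimited time and a bounded number of queries. Let $q\ge 2$ bound the queries a class needs for its own key or the key of a child. We prove the following.

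1. For every lattice with $n$ classes and $e$ edges, the least storage giving $\lambda$ bits of security lies between $(1-o(1))e\lambda$ and $(e+1)\lambda$, if $q^2\log(nq)=o(\lambda)$. For a fixed lattice, $q=o(\lambda/\log\lambda)$ suffices (Theorem 3.2).
2. For every $q$, polynomial security on a lattice requires $\Omega(e/(q^3\ell))$ bits, where $\ell$ is the length of an oracle answer (Theorem 4.1). Hence the storage per class, $q$ and $\ell$ cannot all be bounded by a fixed polynomial in the security parameter and $\log n$.
3. If $\lambda\ge(q+1)n^2\log((q+1)n^2)$, almost all two-level hierarchies require $\Omega(n^2\lambda/\log^2n)$ bits, while $O(n^2\lambda/\log n)$ bits suffice for every hierarchy (Corollary 5.1).

Our combinatorial conditions are those used by Nechiporuk, Mehlhorn and Pippenger for monotone circuits computing Boolean sums [20], [18], [22]; see also Kennes [17] for lattices. The difficulty is that an arbitrary scheme contains no circuit. We replace wires by oracle points queried by more than one class. We show that the entropy of these points must be paid for in storage, and that a coalition can guess them if their entropy is small. We also use the incompressibility of a random oracle [14], the learning of heavy queries [16], [6], and the area theorem of coding theory [4]. Our potential function resembles Hrushovski's predimension [15].

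Section 2 gives the model and the upper bound. Section 3 proves the main result. Sections 4 and 5 treat many queries and arbitrary hierarchies, and Section 6 concludes the paper.

## 2 Hierarchical Key Assignment Schemes

We follow the notation of [7]. Let $(V,\preceq)$ be a poset of $n$ classes. Class $v$ *has access* to the classes in $A_v=\{u:u\preceq v\}$, and $F_u=\{v:u\notin A_v\}$ is the set of classes without access to $u$. The *access graph* $\mathcal G=(V,E)$ is the Hasse diagram, with an edge from each class to each of its children.

All random variables take finitely many values, and logarithms are in base 2. We write $\mathcal H$ for entropy and $\mathcal I$ for mutual information. The facts we need about them are in the Appendix.

The *random oracle* is a uniformly random function $\mathbf O:X\to\{0,1\}^\ell$ on a finite set $X$ of *points*. The TA produces public information $\mathbf P$ and, for each class $v$, private information $\mathbf S_v$ and a key $\mathbf K_v$. These may depend on $\mathbf O$ in any way. All algorithms know the hierarchy.

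**Correctness Requirement:** *Each class can derive the key of every class to which it has access.* Formally, there is a deterministic oracle algorithm $\mathrm{Der}$ such that, for each $v\in V$ and $u\in A_v$, with probability one,
$$\mathrm{Der}^{\mathbf O}(\mathbf P,\mathbf S_v,v,u)=\mathbf K_u .$$

**Definition 2.1.** Random variables and an algorithm as above form a *hierarchical key assignment scheme* for $\mathcal G$. Its *storage* is
$$T=\mathcal H(\mathbf P)+\sum_{v\in V}\mathcal H(\mathbf S_v\mid\mathbf P).$$

The storage is at most the total length of the public and private strings. The keys are not counted.

**KR-Security Requirement:** *A coalition making few queries cannot recover a key to which it has no access.* Formally, for each $u\in V$, every algorithm which receives $\mathbf P$ and $(\mathbf S_v)_{v\in F_u}$ and makes at most $t$ queries outputs $\mathbf K_u$ with probability at most $\gamma$. The algorithm may be randomized and has unlimited time.

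**Definition 2.2.** A scheme satisfying this requirement is *$(t,\gamma)$-secure*. It has *$\lambda$ bits of security* if it is $(t,(t+1)2^{-\lambda})$-secure for every $t\ge0$.

**Remark 2.1.** Our lower bounds use only key recovery by a static coalition. They therefore remain valid if KI-security, SKI-security or adaptive security is required in addition.

We recall the edge-based scheme of [5], with one token per non-maximal class removed as in tree-based schemes.

**Lemma 2.1.** *Consider a directed acyclic graph with $e$ edges and $\rho$ sources. Suppose that its vertices include $V$, and that a class $u$ is reachable from a class $v$ exactly when $u\preceq v$. Then there is a scheme with $\lambda$ bits of security and $\ell=\lambda$ which stores at most $(e+\rho)\lambda$ bits. Derivation along a path of length $h$ takes $h+1$ queries.*

*Proof.* Give each source $v$ a uniform secret $s_v\in\{0,1\}^\lambda$. For every other vertex $w$, select one edge $(v,w)$ and put $s_w=\mathbf O(v,w,s_v)$. For each unselected edge $(v,w)$, publish the token $s_w\oplus\mathbf O(v,w,s_v)$. Class $v$ stores $s_v$, and its key is $\mathbf O(v,v,s_v)$. Correctness, storage and the number of queries are immediate.

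Equivalently, we may choose all secrets, tokens and keys independently and uniformly, and program the oracle accordingly. Fix a target $u$, and let $U$ be the set of vertices from which $u$ is reachable. It is disjoint from $F_u$, and no edge enters it from outside. Omit the programming at the points $(v,\cdot,s_v)$ with $v\in U$. The view of the coalition is then independent of $(s_v)_{v\in U}$ and of the key of $u$. It queries an omitted point with probability at most $t2^{-\lambda}$, and guesses the key with probability $2^{-\lambda}$. The two experiments agree unless an omitted point is queried. ∎

For the access graph of a lattice, this gives $(|E|+1)\lambda$ bits and two queries per child.

## 3 Optimality of the Edge-Based Scheme for Lattices

We use only one property of lattices.

**Definition 3.1.** A family of sets $D_v\subseteq A_v\setminus\{v\}$, $v\in V$, is *separated* if, for each $v$, no class in $F_v$ has access to two members of $D_v$. Its *size* is $M=\sum_v|D_v|$. A scheme has *cost* $q$ on the family if $\mathrm{Der}(\cdot,\cdot,v,u)$ makes at most $q$ queries whenever $u\in D_v\cup\{v\}$.

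**Example 3.1.** In a lattice, the sets of children form a separated family of size $|E|$. Indeed, two distinct children of $v$ have least upper bound $v$, so a class with access to both is not in $F_v$. When no family is mentioned, cost refers to the sets of children.

In this section and the next we fix a separated family and a scheme of cost $q$ on it, and put
$$r=q+1,\qquad N=r(M+n),\qquad L=\log(N+1).$$

It is convenient to treat keys as queries. We add to $X$ a *marker* $\langle u,k\rangle$ for each class $u$ and each possible key $k$. The oracle values at the markers are uniform and independent of everything else. An adversary can sample them herself, so security is unchanged. The *run* $(v,u)$ executes $\mathrm{Der}^{\mathbf O}(\mathbf P,\mathbf S_v,v,u)$, obtains a key $k$, and then queries $\langle u,k\rangle$ until it has made exactly $r$ queries. Its *transcript* is the list of its queries and answers.

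List the classes in a *well ordered sequence* [7], that is, so that all classes preceding $v$ lie in $F_v$. A reversed topological sort has this property. Every member of $D_v$ precedes $v$.

Let $\mathbf Z_v$ consist of $\mathbf S_v$ and the transcripts of the runs $(v,u)$, $u\in D_v\cup\{v\}$. Let $\mathbf Z_{<v}$ collect the $\mathbf Z_w$ of the classes preceding $v$. We number the queries of all runs from $1$ to $N$, following the order of the classes. Let $\nu_v$ be the number of distinct points which occur in $\mathbf Z_v$ but not in $\mathbf Z_{<v}$, and define
$$f_v=\mathcal H(\mathbf Z_v\mid\mathbf P,\mathbf Z_{<v})-\ell\,\mathbb E\nu_v .$$

**Lemma 3.1.** *If a random variable $\mathbf Z$ determines $\nu$ distinct points and the values of $\mathbf O$ at those points, then $\mathcal H(\mathbf Z)\ge\ell\,\mathbb E\nu$. In particular,*
$$\sum_v f_v\ge-\mathcal H(\mathbf P).$$

*Proof.* The event $\mathbf Z=z$ prescribes $\mathbf O$ at $\nu(z)$ fixed points, so it has probability at most $2^{-\ell\nu(z)}$. This proves the first claim. For the second, take $\mathbf Z=(\mathbf Z_v)_{v\in V}$, and use the chain rule and $\mathcal H(\mathbf Z\mid\mathbf P)\ge\mathcal H(\mathbf Z)-\mathcal H(\mathbf P)$. ∎

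The next lemma makes no assumption on the distribution of the oracle. This will allow us to apply it after conditioning.

**Lemma 3.2.** *Let a deterministic algorithm with input $(\mathbf P,\mathbf S)$ make $m$ queries $x_1,\dots,x_m$ to a function with $\ell$-bit values, obtaining $y_1,\dots,y_m$. The joint distribution of the input and the function is arbitrary. Fix $I\subseteq\{1,\dots,m\}$. Let $\mathbf J$ consist of $\mathbf S$ and the transcript, let $\mathbf Q=(x_j,y_j)_{j\in I}$, and let $\mathbf Q_{<j}$ be the part of $\mathbf Q$ with indices below $j$. Let $\nu$ count the indices $j\notin I$ at which $x_j$ is queried for the first time. Then*
$$\mathcal H(\mathbf J\mid\mathbf P,\mathbf Q)\le\mathcal H(\mathbf S\mid\mathbf P)+\ell\,\mathbb E\nu-\sum_{j\in I}\mathcal H(x_j\mid\mathbf P,\mathbf Q_{<j}).$$

*Proof.* Each query is determined by the input and the previous answers, so
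$$\mathcal H(\mathbf J\mid\mathbf P)=\mathcal H(\mathbf S\mid\mathbf P)+\sum_{j=1}^m\mathcal H(y_j\mid\mathbf P,\mathbf S,y_1,\dots,y_{j-1}).$$
A repeated query has a known answer, so the terms with $j\notin I$ add up to at most $\ell\,\mathbb E\nu$. A term with $j\in I$ is at most $\mathcal H(y_j\mid\mathbf P,\mathbf Q_{<j},x_j)$. Moreover,
$$\mathcal H(\mathbf Q\mid\mathbf P)=\sum_{j\in I}\big[\mathcal H(x_j\mid\mathbf P,\mathbf Q_{<j})+\mathcal H(y_j\mid\mathbf P,\mathbf Q_{<j},x_j)\big].$$
Since $\mathbf Q$ is a function of $\mathbf J$, subtracting gives the claim. ∎

Now fix a class $v$ and put $d=|D_v|$. We introduce three notions.

*Colours.* A class preceding $v$ has access to at most one member of $D_v$. We call that member its *colour*, and give it colour $0$ if there is none. Let $\mathbf Y_c$ collect the $\mathbf Z_w$ of the classes of colour $c$. For $B\subseteq D_v$, put
$$\mathbf Y_B=(\mathbf P,\mathbf Y_0,(\mathbf Y_c)_{c\in B}).$$
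If $u\in D_v\setminus B$, all classes contributing to $\mathbf Y_B$ lie in $F_u$.

*The pattern.* A query of a run $(v,u)$, $u\in D_v$, is a *hit* if its point occurs in $\mathbf Z_{<v}$. Its *pointer* is then the number of the first query to that point, and its colour is the colour of the class which made that first query. The other queries have pointer $0$. The *pattern* $\Pi$ is the list of these $dr$ pointers, so
$$\mathcal H(\Pi)\le drL. \tag{1}$$
The last query of the run $(v,u)$ is a hit of colour $u$. Indeed, $\langle u,\mathbf K_u\rangle$ occurs in the earlier run $(u,u)$, and only classes with access to $u$ query it.

*Surviving runs.* Given $B\subseteq D_v$, a run $(v,u)$ with $u\in D_v$ *survives* if all its hits have colours in $B\cup\{0\}$. This depends only on $B$ and $\Pi$. Let $s(B,u)$ be its probability.

Given $B$ and a value $\pi$ of $\Pi$, list the hits of the surviving runs in order, with their answers, as $\mathbf Q=(x_j,y_j)_j$. Through the pointers, $\mathbf Q$ is a function of $\mathbf Y_B$ and $\pi$. Define
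$$c(B,u)=\sum_\pi\Pr[\Pi=\pi]\sum_{j\text{ of colour }u}\mathcal H(x_j\mid\mathbf P,\mathbf Q_{<j},\Pi=\pi).$$

We first show that these entropies are paid for in storage.

**Lemma 3.3.** *For every $B\subseteq D_v$,*
$$f_v\le\mathcal H(\mathbf S_v\mid\mathbf P)+drL-\sum_{u\in D_v}c(B,u).$$

*Proof.* Condition on $\Pi=\pi$. The surviving runs and the positions of their hits are then fixed. Apply Lemma 3.2 to the concatenation of these runs, with $\mathbf S=\mathbf S_v$ and $I$ the set of hits. Here $\nu$ is the number of distinct points of $\mathbf J$ outside $\mathbf Z_{<v}$.

Under the conditioning, $\mathbf Q$ is a function of $\mathbf Z_{<v}$, so
$$\mathcal H(\mathbf J\mid\mathbf P,\mathbf Z_{<v})\le\mathcal H(\mathbf J\mid\mathbf P,\mathbf Q).$$
The other runs of $v$ query $\nu_v-\nu$ further new points, so
$$\mathcal H(\mathbf Z_v\mid\mathbf P,\mathbf Z_{<v},\mathbf J)\le\ell\,\mathbb E(\nu_v-\nu).$$
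Add these bounds, use Lemma 3.2, discard the terms of colour $0$, and average over $\pi$. We obtain
$$\mathcal H(\mathbf Z_v\mid\mathbf P,\mathbf Z_{<v},\Pi)\le\mathcal H(\mathbf S_v\mid\mathbf P)+\ell\,\mathbb E\nu_v-\sum_uc(B,u).$$
By (1), removing the conditioning on $\Pi$ adds at most $drL$. ∎

Next we show that security forces the same entropies to be large. A coalition cannot afford to guess the whole pattern, whose entropy may far exceed the key length. The following attack loses only a conditional mutual information.

**Lemma 3.4.** *If the scheme is $(N,2^{-\mu})$-secure, then for every $B\subseteq D_v$ and $u\in D_v$,*
$$c(B,u)+\mathcal I(\Pi;\mathbf Y_u\mid\mathbf Y_{B\setminus\{u\}})\ge s(B,u)\,\mu-1 .$$

*Proof.* Put $s=s(B,u)$. We may assume $s>0$, which implies $u\in B$. Write $y$ for a value of $\mathbf Y_B$ and $y'$ for the corresponding value of $\mathbf Y_{B\setminus\{u\}}$. The coalition $F_u$ proceeds as follows, and aborts if a step is undefined.

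1. It computes $y'$, and samples $\pi$ from the distribution of $\Pi$ given $y'$.
2. It builds, in order, the list of hits of the runs which survive under $\pi$. A hit of colour other than $u$ is copied from $y'$, following its pointer. For a hit of colour $u$, it samples $x_j$ from its distribution given $\mathbf P$, $\Pi=\pi$ and the list built so far. It then asks the oracle for $y_j$.
3. If the run $(v,u)$ survives under $\pi$, it outputs the key in the last hit of that run.

This takes at most $N$ queries.

Let $(y,\pi)$ be in the support of $(\mathbf Y_B,\Pi)$, and consider the list $\mathbf Q$ determined by this pair. Let $2^{-\alpha(y,\pi)}$ be the product, over its hits of colour $u$, of the conditional probabilities that step 2 assigns to their points. By definition, $\mathbb E\,\alpha(\mathbf Y_B,\Pi)=c(B,u)$.

Suppose that $\mathbf Y_B=y$ and that the coalition has sampled $\pi$, which need not be the true pattern. The oracle agrees with $y$, so step 2 reproduces this list with probability $2^{-\alpha(y,\pi)}$. If it does, and the run $(v,u)$ survives under $\pi$, then the output is the key of $u$ recorded in $y$, which is correct.

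Put
$$\iota(y,\pi)=\log\frac{\Pr[\pi\mid y]}{\Pr[\pi\mid y']}.$$
Under the true distribution of $(\mathbf Y_B,\Pi)$ we have $\mathbb E\iota=\mathcal I(\Pi;\mathbf Y_u\mid\mathbf Y_{B\setminus\{u\}})$ and $\mathbb E2^{-\iota}\le1$. Let $\mathcal S$ be the set of pairs in the support for which the run $(v,u)$ survives. By security,
$$2^{-\mu}\ge\sum_{(y,\pi)\in\mathcal S}\Pr[y]\Pr[\pi\mid y']\,2^{-\alpha(y,\pi)}=\mathbb E\big[1_{\mathcal S}\,2^{-\alpha-\iota}\big].$$
Jensen's inequality, conditioned on $\mathcal S$, gives
$$\mathbb E[1_{\mathcal S}(\alpha+\iota)]\ge s\mu+s\log s .$$
Since $\alpha\ge0$, we also have $\mathbb E[1_{\mathcal S^c}2^{-\alpha-\iota}]\le1$, and in the same way
$$\mathbb E[1_{\mathcal S^c}(\alpha+\iota)]\ge(1-s)\log(1-s).$$
The sum of the two right-hand sides is at least $s\mu-1$. ∎

It remains to choose $B$. Deleting a small random set of colours destroys few runs, and makes the mutual information small on average.

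**Theorem 3.1.** *Let a scheme be $(N,2^{-\mu})$-secure, with $\mu>0$, and have cost $q$ on a separated family of size $M$. Let $\Delta=\max_v|D_v|$. Then*
$$T\ge M\Big(\mu-\min\big\{4r\sqrt{\mu L},\ (\Delta+2)rL\big\}\Big).$$

*Proof.* We may assume $\mu\ge L$, since otherwise the bound is not positive. Put $\eta=\sqrt{L/\mu}$ and fix $v$. Let $B$ contain each member of $D_v$ independently with probability $\tau$. By Lemma A.2 and (1), we can choose $\tau\ge1-\eta$ so that
$$\mathbb E_B\sum_{u\in D_v}\mathcal I(\Pi;\mathbf Y_u\mid\mathbf Y_{B\setminus\{u\}})\le drL/\eta .$$
A run has hits of at most $r$ colours, so $\mathbb E_B\,s(B,u)\ge1-r\eta$. Lemma 3.4 gives
$$\mathbb E_B\sum_uc(B,u)\ge d\big((1-r\eta)\mu-1-rL/\eta\big)=d\big(\mu-2r\sqrt{\mu L}-1\big).$$
Since $rL+1\le2r\sqrt{\mu L}$, Lemma 3.3 yields
$$f_v\le\mathcal H(\mathbf S_v\mid\mathbf P)-d\big(\mu-4r\sqrt{\mu L}\big).$$
Summing over $v$ and applying Lemma 3.1 proves the first bound.

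For the second, take $B=D_v$. Every run survives, and each mutual information is at most $drL$. Lemmas 3.3 and 3.4 give
$$f_v\le\mathcal H(\mathbf S_v\mid\mathbf P)-d\big(\mu-(d+1)rL-1\big),$$
and we sum as before. ∎

We can now state the main result.

**Theorem 3.2.** *Let $\mathcal G=(V,E)$ be the access graph of a lattice with $n$ classes. Let $q\ge2$, $r=q+1$ and $L=\log(r(|E|+n)+1)$. Let $T^*$ be the infimum of the storage of the schemes of cost $q$ with $\lambda$ bits of security, over all oracle domains and answer lengths. Then*
$$|E|\big(\lambda-5r\sqrt{\lambda L}\big)\le T^*\le(|E|+1)\lambda .$$
*In particular, $T^*\ge(1-o(1))|E|\lambda$ if $q^2\log(nq)=o(\lambda)$. For a fixed lattice, the same holds if $q=o(\lambda/\log\lambda)$.*

*Proof.* The upper bound is Lemma 2.1. For the lower bound we may assume $\lambda>L$. A scheme with $\lambda$ bits of security is $(N,2^{-\mu})$-secure with $\mu=\lambda-L$. Apply Theorem 3.1 to the family of Example 3.1, and use $L\le r\sqrt{\lambda L}$. The last claim follows from the second bound of Theorem 3.1. ∎

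**Example 3.2.** Under the conditions of Theorem 3.2, the lattice of subsets of $m$ departments needs $(1-o(1))m2^{m-1}\lambda$ bits. The points and lines of a projective plane, with a top and a bottom added, form a lattice with $\Theta(n^{3/2})$ edges. It needs $\Theta(n^{3/2}\lambda)$ bits, however they are divided between public and private information.

## 4 Schemes with Many Oracle Queries

Theorem 3.1 says nothing when $q$ exceeds the security parameter. We now prove a weaker bound which holds for every $q$ and needs only inverse polynomial security. Throughout this section, $\delta=1/10$ and $\varepsilon=\delta/r$.

Let $\mathbf A=(\mathbf P,(\mathbf S_v)_{v\in V})$, so that $\mathcal H(\mathbf A)\le T$. Let $\mathbf R\subseteq X$ contain each point with probability $\tau$, independently of the other points and of everything else. For $x\in X$, let $\beta_x\ge0$ be the divergence from uniform of the conditional distribution of $\mathbf O(x)$, given $\mathbf A$, the set $\mathbf R\setminus\{x\}$ and the values of $\mathbf O$ on that set. It is a random variable, being a function of these data.

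**Lemma 4.1.** *There is $\tau\ge1-\varepsilon$ such that $\sum_x\mathbb E\beta_x\le T/\varepsilon$. Moreover, consider a deterministic algorithm with input $(\mathbf A,\mathbf R)$ which queries only points of $\mathbf R$. Suppose that, after a history $h$ consisting of the input and the answers so far, it queries a new point $x$. Then the distribution of $\mathbf O(x)$ given $h$ has divergence at most $\mathbb E[\beta_x\mid h]$ from uniform.*

*Proof.* The oracle values are uniform and independent. Hence $\mathbb E\beta_x$ is the average over $R$ of $\mathcal I(\mathbf A;\mathbf O(x)\mid\mathbf O|_{R\setminus\{x\}})$, and the first claim follows from Lemma A.2.

The occurrence of $h$ is determined by the data defining $\beta_x$ and by the independent event $x\in\mathbf R$. Thus the distribution of $\mathbf O(x)$ given $h$ is a mixture of the distributions defining $\beta_x$. The second claim follows by convexity of divergence. ∎

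Fix this $\tau$. From now on, each run is *truncated* just before its first query outside $\mathbf R$, and $\mathbf Z_v$, $\mathbf Y_c$ and hits refer to the truncated runs. Let $b_v$ be the expected sum of $\beta_x$ over the points of $\mathbf Z_v$ outside $\mathbf Z_{<v}$. These sets of points are disjoint, so
$$\sum_vb_v\le T/\varepsilon. \tag{2}$$
Put
$$k_v=\lfloor b_v/\delta^2\rfloor,\qquad h_v=\mathcal H(\mathbf S_v\mid\mathbf P)+k_vr\ell .$$

Fix $v$ with $d=|D_v|\ge1$, and let $m=\lceil\varepsilon d\rceil$. Choose a uniform ordering $u_1,\dots,u_d$ of $D_v$ and a uniform index $i\in\{d-m+1,\dots,d\}$. Put $u=u_i$.

For a given ordering, consider an observer who starts with $(\mathbf P,\mathbf R,\mathbf Y_0)$ and then receives $\mathbf Y_{u_1},\mathbf Y_{u_2},\dots$ in turn. Before receiving each of these, she *learns*, as in [16], [6]. That is, as long as some point of $\mathbf R$ not occurring in her view lies in $\mathbf Z_{<v}$ with conditional probability at least $\varepsilon$, she queries the first such point. Let $\mathbf W_j$ be her view just before she receives $\mathbf Y_{u_j}$.

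Her learning queries are distinct, and each lies in $\mathbf Z_{<v}$ with conditional probability at least $\varepsilon$. Since $\mathbf Z_{<v}$ has at most $N$ points, their expected number is at most $N/\varepsilon$.

We say that the run $(v,u)$ *escapes* if it queries a point of $\mathbf Z_{<v}$ not occurring in $\mathbf W_i$, and the first such point occurs in $\mathbf Y_u$.

**Lemma 4.2.** *The run $(v,u)$ escapes with probability at most $2\delta+\sqrt{h_v/m}$.*

*Proof.* Choose $k_v$ further members of $D_v$, uniformly and independently. Let $\mathbf J$ consist of $\mathbf S_v$ and the transcripts of the runs of $v$ for these members. For the moment fix these members, the ordering and $i$. The transcripts are determined by $\mathbf P$, $\mathbf R$, $\mathbf S_v$ and at most $k_vr$ answers, so
$$\mathcal H(\mathbf J\mid\mathbf P,\mathbf R)\le h_v .$$

Let $\mathbf C=(\mathbf A,\mathbf R,\mathbf Z_{<v},\mathbf W_i,\mathbf J)$. We compare the real run $(v,u)$ with two simulations, both truncated by $\mathbf R$. The *ideal run* uses the recorded answers at the points occurring in $\mathbf C$, and a fresh random function elsewhere. The *blind run* uses the recorded answers only at the points occurring in $(\mathbf W_i,\mathbf J)$, and the same fresh function elsewhere.

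*The real and ideal runs.* The variable $\mathbf C$ is computed by an algorithm of the kind considered in Lemma 4.1, and the real run continues that algorithm. By that lemma and the chain rule, the divergence of ($\mathbf C$, real run) from ($\mathbf C$, ideal run) is at most
$$\mathbb E\sum_x\beta_x,$$
where $x$ ranges over the points of the real run outside $\mathbf Z_{<v}$ and $\mathbf J$.

Now average over our choices. The class $u$ and the $k_v$ further classes are independent and uniform in $D_v$. To each of the corresponding $k_v+1$ runs associate its points which occur neither in $\mathbf Z_{<v}$ nor in the other $k_v$ runs. These sets are disjoint. By symmetry, the average divergence is at most $b_v/(k_v+1)\le\delta^2$. By the inequalities of Pinsker and Jensen, the escape probabilities of the two runs differ by at most $\delta$ on average.

*The ideal and blind runs.* They make the same queries up to and including the first point of $\mathbf Z_{<v}$ outside $\mathbf W_i$. Thus, if the ideal run escapes, the blind run queries a point of $\mathbf Y_u$ outside $\mathbf W_i$.

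The blind run depends only on $(\mathbf W_i,\mathbf J)$ and fresh randomness. If $\mathbf J$ and $\mathbf Y_u$ were independent given $\mathbf W_i$, the learning rule would bound the probability of the last event by $r\varepsilon=\delta$. By Pinsker's inequality, its true probability is at most
$$\delta+\sqrt{\mathcal I(\mathbf J;\mathbf Y_u\mid\mathbf W_i)}.$$
Each view $\mathbf W_{j+1}$ contains $(\mathbf W_j,\mathbf Y_{u_j})$, so
$$\sum_j\mathcal I(\mathbf J;\mathbf Y_{u_j}\mid\mathbf W_j)\le\mathcal H(\mathbf J\mid\mathbf P,\mathbf R)\le h_v .$$
Averaging over the $m$ values of $i$ completes the proof. ∎

**Theorem 4.1.** *Let a scheme have cost $q$ on a separated family of size $M$, and let $t=101rN$. If the scheme is $(t,1/(4t))$-secure, then*
$$T\ge\frac{M}{2\cdot10^6\,r^3\ell}.$$

*Proof.* Suppose that $T$ is smaller. By (2),
$$\sum_vh_v\le T+\frac{r^2\ell T}{\delta^3}\le\frac{2r^2\ell T}{\delta^3}<\delta^2\varepsilon M .$$
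Hence some $v$ has $d\ge1$ and $h_v<\delta^2\varepsilon d\le\delta^2m$. For this $v$, consider three events.

1. The run $(v,u)$ escapes. By Lemma 4.2, this has probability at most $3\delta$.
2. One of the runs $(v,u)$ and $(u,u)$ is cut short. This has probability at most $2r\varepsilon=2\delta$.
3. The run $(v,u)$ has a hit of colour $u_j$ with $j>i$. This is impossible if $d=1$. Otherwise, given $u$, any other member of $D_v$ follows $u$ with probability $(m-1)/(2(d-1))\le\varepsilon$. The run has hits of at most $r$ colours, so the event has probability at most $\delta$.

Suppose that none of them occurs. A point of the run which lies in $\mathbf Z_{<v}$ but not in $\mathbf W_i$ would have to occur in $\mathbf Y_u$, and the run would escape. So there is no such point. The marker $\langle u,\mathbf K_u\rangle$ occurs both in the run and in $\mathbf Z_{<v}$, and therefore it occurs in $\mathbf W_i$.

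Fix an ordering and an index for which the marker occurs in $\mathbf W_i$ with probability at least $1-6\delta$. The coalition $F_u$ can sample $\mathbf R$ and compute $\mathbf W_i$. It aborts if more than $N/(\varepsilon\delta)=100rN$ learning queries are needed, which by Markov's inequality has probability at most $\delta$. Otherwise it picks a uniform point of $\mathbf W_i$ and, if that point is a marker, outputs its key. It makes at most $t$ queries and succeeds with probability at least $0.3/t>1/(4t)$, a contradiction. ∎

**Corollary 4.1.** *No construction of schemes for all lattices, with security parameter $\kappa$, has both of the following properties.*

1. *The storage per class $T/n$, the cost $q$ and the answer length $\ell$ are bounded by a fixed polynomial in $\kappa$ and $\log n$.*
2. *When $n$ is polynomial in $\kappa$, coalitions making polynomially many queries recover a forbidden key with negligible probability.*

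*Proof.* Take the lattices of projective planes with $n=\Theta(\kappa^c)$ classes. Then $t$ is polynomial in $\kappa$, so Theorem 4.1 applies for large $\kappa$ and gives $T/n=\Omega(\sqrt n/(r^3\ell))$. This contradicts the first property when the constant $c$ is large enough. ∎

## 5 Arbitrary Hierarchies

The number of edges is not a lower bound for all hierarchies. If every upper class of a two-level hierarchy has access to every lower class, one auxiliary vertex in Lemma 2.1 gives storage $O(n\lambda)$. We show that, for long keys, large savings require large complete bipartite subgraphs.

Let $U,U'\subseteq V$, and let $M$ now count the pairs $(v,u)\in U\times U'$ with $u\in A_v$. Suppose that each of these derivations takes at most $q$ queries. Put $r=q+1$, $N=rM$ and $L=\log(N+1)$.

**Theorem 5.1.** *Let $a,b\ge1$. Suppose that, for any $b$ distinct classes of $U$, at most $a$ classes of $U'$ are accessible to all of them. If the scheme is $(N,2^{-\mu})$-secure with $\mu\ge NL$, then*
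$$T\ge\frac{(M-b|U'|)(\mu-NL)}{ab}-NL .$$

*Proof.* Order $U$ arbitrarily, and execute the $M$ runs, with markers and without truncation. Let $\Pi$ be the partition of the $N$ query positions according to equality of their points. Then $\mathcal H(\Pi)\le NL$.

Condition on $\Pi=\pi$. Each block of $\pi$ carries a random pair consisting of a point and its answer. For a set $\Gamma$ of blocks, let $\mathbf Q_\Gamma$ be the list of their pairs, and put
$$f(\Gamma)=\mathcal H(\mathbf Q_\Gamma\mid\mathbf P,\Pi=\pi)-\ell|\Gamma| .$$
This function is submodular, and $f(\emptyset)=0$.

Let $\Gamma_v$ be the set of blocks queried by $v$. Let $\Gamma^k_{<v}$ be the set of blocks queried by at least $k$ classes preceding $v$. Define $\Gamma^k_{\le v}$ in the same way with $v$ included, and $\Gamma^k$ with all of $U$. For $k\ge1$, the sets $\Gamma^k_{<v}$ and $\Gamma^{k-1}_{<v}\cap\Gamma_v$ have union $\Gamma^k_{\le v}$ and intersection $\Gamma^k_{<v}\cap\Gamma_v$. Hence
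$$f(\Gamma^k_{\le v})-f(\Gamma^k_{<v})\le f(\Gamma^{k-1}_{<v}\cap\Gamma_v)-f(\Gamma^k_{<v}\cap\Gamma_v).$$
Summing over $k=1,\dots,b$ and over $v\in U$ gives
$$\sum_{k=1}^bf(\Gamma^k)\le\sum_{v\in U}\big[f(\Gamma_v)-f(\Gamma^b_{<v}\cap\Gamma_v)\big]. \tag{3}$$

Call a query of $v$ *popular* if its block is in $\Gamma^b_{<v}$, and let $\mathbf Q=(x_j,y_j)_j$ list the popular queries of $v$ with their answers. Let $g_v$ be the average over $\pi$ of
$$\sum_j\mathcal H(x_j\mid\mathbf P,\mathbf Q_{<j},\Pi=\pi).$$
By Lemma 3.2, the average of the term of $v$ in (3) is at most $\mathcal H(\mathbf S_v\mid\mathbf P)-g_v$. By Lemma 3.1, applied to $(\Pi,\mathbf Q_{\Gamma^k})$, the average of $f(\Gamma^k)$ is at least $-\mathcal H(\mathbf P)-NL$. Therefore
$$\sum_vg_v\le b(T+NL). \tag{4}$$

For $u\in U'$, call a popular query of $v$ *$u$-hidden* if every earlier class querying its point has access to $u$. Let $g_{v,u}$ be the contribution of these queries to $g_v$. By hypothesis, a popular query is $u$-hidden for at most $a$ classes $u$. Thus
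$$\sum_ug_{v,u}\le a\,g_v. \tag{5}$$

Suppose that $v$ and at least $b$ earlier classes have access to $u$. This holds for at least $M-b|U'|$ pairs. The last query of the run $(v,u)$ is then popular.

The coalition $F_u$ executes the runs of its members in $U$, samples $\pi$ from the distribution of $\Pi$, and builds $\mathbf Q$ in order. It copies each pair that is not $u$-hidden from its own transcripts. It samples each $u$-hidden point from its distribution given $\mathbf P$, $\Pi=\pi$ and the list so far, and queries it. Finally it outputs the key in the last query of the run $(v,u)$.

This takes at most $N$ queries, and succeeds whenever $\pi$ and all sampled points are correct. Given the oracle and the output of the TA, consider the probability of that event. Its negative logarithm has expectation $\mathcal H(\Pi)+g_{v,u}$. By Jensen's inequality, the attack succeeds with probability at least $2^{-NL-g_{v,u}}$. Hence $g_{v,u}\ge\mu-NL$, and the theorem follows from (4) and (5). ∎

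**Corollary 5.1.** *Form a hierarchy with $n/2$ upper and $n/2$ lower classes, including each possible edge independently with probability $1/2$. With probability $1-o(1)$, every scheme of cost $q$ with $\lambda\ge rn^2\log(rn^2)$ bits of security, where $r=q+1$, has storage $\Omega(n^2\lambda/\log^2n)$. Conversely, for every $\lambda$, every hierarchy with $n$ classes has a scheme of cost $3$ with $\lambda$ bits of security and storage $O(n^2\lambda/\log n)$.*

*Proof.* Let $k=\lceil2\log n\rceil$. The expected number of complete $k\times k$ subgraphs is at most $(n/2)^{2k}2^{-k^2}\le4^{-k}$. Thus, with probability $1-o(1)$, there is none, and there are at least $n^2/9$ edges. Apply Theorem 5.1 to the two levels, with $a=b=k$ and $\mu=\lambda-L$. Since $N\le rn^2/4$, the hypothesis on $\lambda$ gives $(N+1)L\le\lambda/2$, and the lower bound follows.

The upper bound uses Lupanov's decomposition [23]. Split $V$ into $O(n/\log n)$ parts of size at most $\lceil(\log n)/2\rceil$. For each nonempty subset of each part, add an auxiliary vertex with edges to the members of that subset. Replace the edges from a class to its children in a part by one edge to the corresponding auxiliary vertex. The resulting graph is acyclic, has the same reachability among classes, and has $O(n^2/\log n)$ edges and vertices. Apply Lemma 2.1. ∎

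## 6 Conclusions

We have shown that entropy arguments bound the storage of hash-based hierarchical key assignment schemes, with no assumption on how hash values are used. For every lattice, one key per edge is asymptotically optimal among perfectly correct random oracle schemes of cost $q$ with $q^2\log(nq)=o(\lambda)$.

We have not proved the same bound for every polynomial cost. In that range Theorem 4.1 is weaker by a factor of order $q^3\ell\lambda$, and closing this gap is the main open question. It also remains open whether the nearly quadratic bound of Corollary 5.1 holds for short keys, and which power of $\log n$ is correct there.

## Appendix

The divergence of a distribution $p$ from a distribution $p'$ is $\sum_xp(x)\log(p(x)/p'(x))$. The following facts are standard [24].

**Lemma A.1.** *Entropy, mutual information and divergence satisfy the chain rule. Conditioning does not increase entropy. Joint entropy is a submodular function of the set of variables. Divergence is convex. The quantity $\mathcal I(\mathbf X;\mathbf Y\mid\mathbf Z)$ is the divergence of the joint distribution from the one in which $\mathbf X$ and $\mathbf Y$ are drawn independently given $\mathbf Z$. Finally, if two distributions have divergence $D$, the probabilities they give to any event differ by at most $\sqrt D$ (Pinsker's inequality).*

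The next lemma is a form of the area theorem [4].

**Lemma A.2.** *Let $\mathbf W$, $\mathbf Z$ and $(\mathbf X_i)_{i\in I}$ be random variables, with $I$ finite, and let $0<\eta\le1$. Let $B$ contain each $i\in I$ independently with probability $\tau$. There is $\tau\in[1-\eta,1]$ such that*
$$\mathbb E_B\sum_{i\in I}\mathcal I(\mathbf W;\mathbf X_i\mid\mathbf Z,\mathbf X_{B\setminus\{i\}})\le\mathcal H(\mathbf W)/\eta .$$

*Proof.* Put $g(B)=\mathcal I(\mathbf W;\mathbf X_B\mid\mathbf Z)$ and $\varphi(\tau)=\mathbb E_B\,g(B)$. The expectation is multilinear in the individual inclusion probabilities, so
$$\varphi'(\tau)=\sum_{i\in I}\mathbb E_B\big[g(B\cup\{i\})-g(B\setminus\{i\})\big].$$
By the chain rule, this is the left-hand side of the claim. Since $0\le\varphi\le\mathcal H(\mathbf W)$, the mean value theorem on $[1-\eta,1]$ gives the result. ∎
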